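# Alternating Directions with Variable Penalties: A Counterexample, and a Short Convergence Proof under Finite Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of a 1994 report by De Leone, Meyer and Kontogiorgis asserts that the method of alternating directions converges whenever its diagonal penalty matrices are bounded above and away from zero. We show that this statement is false: the iterates can cycle on a linear program in two variables. We then prove all four conclusions of the theorem under one additional hypothesis, that the penalties have finite total variation. The penalty rule implemented in the report satisfies this hypothesis. As in the report, we assume that a Karush–Kuhn–Tucker point exists and that the subproblems have minimizers, and we impose no rank conditions. The proof is short and self-contained, and uses no conjugate functions, subdifferential calculus or maximal monotonicity.

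## 1 Introduction

Three decomposition algorithms for block-angular optimization are derived in [5] from one convergence result, Theorem 3.1 of that report, for the method of Alternating Directions (ADI) with variable penalty matrices. Its proof is deferred there to a thesis in preparation. Our aim is to prove the result as simply as possible.

The theorem cannot be proved as printed, because bounds on the penalties do not prevent cycling. The penalties can even cause divergence while confined to an arbitrarily short interval. We therefore prove a corrected theorem, in which the changes in the penalties are also required to be summable. This is the only hypothesis added, and no conclusion is weakened. Summability conditions of this kind are well established [8], [9], [13]. Our contributions are the shorter argument and the counterexamples.

The proof expands one square to show that a weighted distance from the iterates to a reference point does not increase. We choose the set of admissible reference points so that it contains the cluster points of the iteration almost by definition. Measuring the distance to a cluster point then gives convergence, before anything is known about optimality of the limit. Optimality follows from one chain of inequalities.

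Section 2 sets out the problem, and section 3 presents the method, earlier work and the corrected theorem. The proof occupies section 4 and the counterexamples section 5. In section 6 we draw the consequences for the block-angular algorithms of [5].

All vectors and matrices are real and finite-dimensional. Superscript $T$ denotes transposition and superscript $t$ counts iterations. We write $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm. For symmetric matrices, $H\preceq H'$ means that $H'-H$ is positive semi-definite. For symmetric positive definite $H$ we put $\|v\|_H^2:=v^THv$.

## 2 The linearly constrained convex problem

We consider the problem

$$
\min_{x,\,z}\ G_1(x)+G_2(z)\qquad\text{subject to}\qquad Ax+b=Bz, \tag{1}
$$

in which $G_1$ and $G_2$ are proper convex functions with values in $\mathbb R\cup\{+\infty\}$. They are also taken to be closed in [5], but we need closedness only in section 6. The Lagrangian is

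$$
L_0(x,z,p):=G_1(x)+G_2(z)+p^T(Ax+b-Bz).
$$

A triple $(x^*,z^*,p^*)$ is a *Karush–Kuhn–Tucker (KKT) point* if $Ax^*+b=Bz^*$ and $(x^*,z^*)$ minimizes $L_0(\cdot,\cdot,p^*)$. In that case $(x^*,z^*)$ solves (1), and the optimal value $F^*$ is finite. A vector $p$ is an *optimal dual multiplier* if $\inf_{x,z}L_0(x,z,p)=F^*$.

Existence of a KKT point is the sense in which problem (1) is assumed solvable in [5], as the discussion following Theorem 3.1 there makes explicit.

## 3 The method of Alternating Directions

For symmetric positive definite $H$, let

$$
L_H(x,z,p):=L_0(x,z,p)+\tfrac12\|Ax+b-Bz\|_H^2 .
$$

Fix $\gamma\in(0,1]$. From arbitrary $z^0$ and $p^0$, the method computes

$$
x^{t+1}\in\operatorname*{argmin}_x\ L_{H^t}(x,z^t,p^t), \tag{2}
$$

$$
z^{t+1}\in\operatorname*{argmin}_z\ L_{H^t}(x^{t+1},z,p^t), \tag{3}
$$

$$
p^{t+1}=p^t+\gamma H^t(Ax^{t+1}+b-Bz^{t+1}). \tag{4}
$$

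We include $\gamma$ because two normalizations of the diagonal penalty $\Lambda^t$ occur in [5]. Equations (7)–(9) of that report have no factor $\frac12$ in the quadratic terms, and correspond to $H^t=2\Lambda^t$, $\gamma=\frac12$. The splittings in its section 4 are derived with $H^t=\Lambda^t$, $\gamma=1$. Our theorem and the counterexamples of section 5 cover both.

For a fixed penalty, convergence can be obtained from monotone operator theory (Lions and Mercier [12], Eckstein and Bertsekas [6]) or from Lagrangian estimates (Boyd et al. [2], Chen, Sun and Toh [3]). Variable penalties are treated by Kontogiorgis and Meyer [10], whose matrices are ultimately non-increasing. He, Yang and Wang [9] and He, Liao, Han and Yang [8] allow summable changes. (Our descriptions of [2], [8], [9] and [10] are from memory, and no proof below depends on them.) Lorenz and Tran-Dinh [13] treat scalar penalties with summable increments by extending an argument of Svaiter [16].

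Summability can be relaxed under other assumptions. Xiao and Razaviyayn [17] bound the best residual when the iterates are assumed bounded and the accumulated variation is sublinear. Zaupa and Johansson [18] prove convergence for a class of strongly convex quadratic programs when bounded penalties are updated sufficiently rarely.

**Theorem 3.1 (Convergence of ADI under finite variation)** *Assume that problem (1) has a KKT point. Let $\gamma\in(0,1]$, and let the symmetric matrices $H^t$ satisfy, for some $\mu>0$,*

$$
H^t\succeq\mu I\quad\text{for all }t,\qquad\qquad \sum_{t=0}^\infty\|H^{t+1}-H^t\|_2<\infty. \tag{5}
$$

*Assume that the subproblems encountered have minimizers, and let $\{(x^t,z^t,p^t)\}$ be any sequence generated by (2)–(4). Then there are vectors $\bar v$ and $\bar p$ with the following properties.*

*(i) $Ax^t\to\bar v-b$ and $Bz^t\to\bar v$, so the limits satisfy the constraint of (1).*

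*(ii) $G_1(x^t)+G_2(z^t)\to F^*$.*

*(iii) $p^t\to\bar p$, and $\bar p$ is an optimal dual multiplier.*

*(iv) For any symmetric positive definite $H$, any minimizers*

$$
\hat x\in\operatorname*{argmin}_x\ G_1(x)+\bar p^TAx+\tfrac12\|Ax+b-\bar v\|_H^2,
$$

$$
\hat z\in\operatorname*{argmin}_z\ G_2(z)-\bar p^TBz+\tfrac12\|\bar v-Bz\|_H^2
$$

*form an optimal solution of (1), with $A\hat x+b=B\hat z=\bar v$.*

Condition (5) implies that $\{H^t\}$ is bounded above. It holds for diagonal penalties whose entries stay within positive bounds and are each ultimately monotone, since the sum then telescopes entry by entry. This covers the code described in [5, section 5], whose bounded penalties never decrease. It also holds for ultimately non-increasing matrices $H^t\succeq\mu I$, because the norm of a positive semi-definite difference is at most its trace.

## 4 Proof of the theorem

### 4.1 The optimality conditions

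Let $\Gamma_1$ and $\Gamma_2$ be the *closures* of the sets

$$
\{(Ax+b,\,q)\mid x\text{ minimizes }G_1(\cdot)+q^TA(\cdot)\},\qquad
\{(Bz,\,s)\mid z\text{ minimizes }G_2(\cdot)-s^TB(\cdot)\},
$$

respectively. For $(u,q),(\tilde u,\tilde q)\in\Gamma_1$ and $(v,s),(\tilde v,\tilde s)\in\Gamma_2$ we have

$$
(q-\tilde q)^T(u-\tilde u)\le0,\qquad (s-\tilde s)^T(v-\tilde v)\ge0. \tag{6}
$$

For two pairs that come from minimizers, this follows by comparing each minimizer with the other and adding the two inequalities. It extends to the closures by continuity.

**Definition 4.1** *An* ANCHOR *is a point of $\Gamma_1\cap\Gamma_2$.*

A KKT point supplies the anchor $(Bz^*,p^*)$.

Suppose that $\hat x$ minimizes $G+\phi$, with $G$ proper convex and $\phi$ differentiable. Then $\hat x$ also minimizes $G(x)+\nabla\phi(\hat x)^Tx$. To see this, compare $\hat x$ with $\hat x+\theta(x-\hat x)$, use convexity of $G$, divide by $\theta$ and let $\theta\downarrow0$.

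We apply this linearization to (2) and (3). Put $u^t:=Ax^t+b$, $v^t:=Bz^t$ and

$$
q^{t+1}:=p^t+H^t(u^{t+1}-v^t),\qquad s^{t+1}:=p^t+H^t(u^{t+1}-v^{t+1}). \tag{7}
$$

Then, for $t\ge1$,

$$
x^t\text{ minimizes }G_1(x)+(q^t)^TAx,\qquad z^t\text{ minimizes }G_2(z)-(s^t)^TBz. \tag{8}
$$

In particular, $(u^t,q^t)\in\Gamma_1$ and $(v^t,s^t)\in\Gamma_2$.

### 4.2 The iterative step

**Lemma 4.2 (Descent toward an anchor)** *Let $(\bar v,\bar p)$ be any anchor, and define*

$$
E_t(v,p):=\|v-\bar v\|_{H^t}^2+\gamma^{-1}\|p-\bar p\|_{(H^t)^{-1}}^2,
$$

$$
R_t:=\|u^{t+1}-v^t\|_{H^t}^2+(1-\gamma)\|u^{t+1}-v^{t+1}\|_{H^t}^2 .
$$

*Then $E_t(v^{t+1},p^{t+1})+R_t\le E_t(v^t,p^t)$ for all $t\ge0$.*

**Proof.** Subtract $\bar v$ from the vectors $u,v$ and $\bar p$ from the vectors $p,q,s$. Write $v,p,H$ for the resulting quantities with index $t$, and $u,q,s,v',p'$ for those with index $t+1$. By (7), (4) and (6),

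$$
q=p+H(u-v),\qquad s+Hv'=p+Hu,\qquad p'=p+\gamma(s-p),\qquad q^Tu\le0\le s^Tv'.
$$

Hence

$$
\begin{aligned}
\|v'\|_H^2+\|s\|_{H^{-1}}^2
&\le\|s+Hv'\|_{H^{-1}}^2=\|p+Hu\|_{H^{-1}}^2\\
&=\|v\|_H^2+\|p\|_{H^{-1}}^2-\|u-v\|_H^2+2q^Tu\\
&\le\|v\|_H^2+\|p\|_{H^{-1}}^2-\|u-v\|_H^2 .
\end{aligned}
$$

If $\gamma=1$, then $s=p'$ and this is the claim. For general $\gamma$, substitute

$$
\|s\|_{H^{-1}}^2-\|p\|_{H^{-1}}^2=\gamma^{-1}\left(\|p'\|_{H^{-1}}^2-\|p\|_{H^{-1}}^2\right)+(1-\gamma)\|u-v'\|_H^2 ,
$$

which holds because both sides equal $2p^T(u-v')+\|u-v'\|_H^2$. ∎

### 4.3 Convergence of the algorithm

**Proof of Theorem 3.1.** Let $\varepsilon_t:=\|H^{t+1}-H^t\|_2/\mu$. Then $H^{t+1}\preceq(1+\varepsilon_t)H^t$ and $H^t\preceq(1+\varepsilon_t)H^{t+1}$. Since inversion reverses the order, $E_{t+1}\le(1+\varepsilon_t)E_t$ as functions.

By (5), the numbers $c_t:=\prod_{j\ge t}(1+\varepsilon_j)$ satisfy $1\le c_t\le c_0<\infty$. For every anchor, Lemma 4.2 therefore gives

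$$
V_{t+1}+R_t\le V_t,\qquad\text{where }V_t:=c_tE_t(v^t,p^t). \tag{9}
$$

Moreover, $V_t$ lies between two fixed positive multiples of the squared Euclidean distance from $(v^t,p^t)$ to that anchor.

*Convergence.* Apply (9) to the anchor $(Bz^*,p^*)$. It shows that $\{(v^t,p^t)\}$ is bounded and that $R_t\to0$. Consequently the vectors

$$
u^{t+1}-v^t,\qquad q^{t+1}-p^t=H^t(u^{t+1}-v^t),\qquad s^t-p^t=(1-\gamma)H^{t-1}(u^t-v^t) \tag{10}
$$

all tend to zero.

Let $(\bar v,\bar p)$ be a cluster point of $\{(v^t,p^t)\}$. By (10) it is also a cluster point of $\{(u^{t+1},q^{t+1})\}\subset\Gamma_1$ and of $\{(v^t,s^t)\}\subset\Gamma_2$, so it is an anchor. For this anchor $V_t$ is non-increasing and has a subsequence tending to zero. Hence $V_t\to0$, and with (10) we obtain

$$
u^t,\,v^t\to\bar v,\qquad p^t,\,q^t,\,s^t\to\bar p .
$$

This proves (i) and the convergence in (iii).

*Optimality.* Let $F^t:=G_1(x^t)+G_2(z^t)$. By (8), for all $x$ and $z$,

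$$
F^t+(q^t)^Tu^t-(s^t)^Tv^t\le G_1(x)+G_2(z)+(q^t)^T(Ax+b)-(s^t)^TBz .
$$

The KKT point gives $F^*\le F^t+(p^*)^T(u^t-v^t)$. Letting $t\to\infty$ in these two inequalities yields

$$
F^*\le\liminf_t F^t\le\limsup_t F^t\le\inf_{x,z}L_0(x,z,\bar p)\le L_0(x^*,z^*,\bar p)=F^* .
$$

Equality holds throughout, which proves (ii) and (iii).

*The limiting subproblems.* Let $\hat u:=A\hat x+b$ and $\hat v:=B\hat z$. By linearization, $\hat x$ and $\hat z$ are minimizers as in (8), with multipliers $\bar p+H(\hat u-\bar v)$ and $\bar p+H(\bar v-\hat v)$, respectively. Comparison with the anchor $(\bar v,\bar p)$ in (6) gives

$$
\|\hat u-\bar v\|_H^2\le0,\qquad \|\hat v-\bar v\|_H^2\le0 .
$$

Thus $\hat u=\hat v=\bar v$, and both multipliers equal $\bar p$. So $(\hat x,\hat z,\bar p)$ is a KKT point, which proves (iv). ∎

### 4.4 The connection with earlier proofs

Several ingredients are known. For scalar penalties the inequality of Lemma 4.2 appears as [13, (17)] when $\gamma=1$, following Svaiter [16], and is contained in [3, (20)] for general $\gamma$. The set of anchors is a version of the extended solution set of Eckstein and Svaiter [7]. The weights $c_t$ are the usual device behind the lemma of Robbins and Siegmund [14]. Measuring distance to a cluster point is the classical Fejér argument, developed for variable metrics in [4].

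The saving comes from taking closures in the definition of $\Gamma_1$ and $\Gamma_2$, and from proving convergence before optimality. Without rank conditions, $x^t$ and $z^t$ may be unbounded, so one cannot simply extract a limiting KKT point to use as the reference point. But Lemma 4.2 needs only (6), and (6) survives closure. We compare with the three closest arguments we know.

- The proof in [13] works with maximal monotone operators in Hilbert space. It uses a boundedness lemma, a separate summation for the residuals, a closedness result and a quasi-Fejér argument. It then reaches ADI through Fenchel duality. Here (9) replaces the three sequence arguments, and neither maximality nor the passage through duality is needed.
- The proof in [3] has a fixed penalty, though it allows proximal terms and longer multiplier steps. It identifies dual cluster points through conjugate functions and needs a further argument with lower limits to make the multipliers converge. Its Theorem 4.1(c) gives convergence of $Ax^t$ and $Bz^t$ when the full sequence has an accumulation point. Here a second use of (9) gives all these limits together, without that assumption.
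- The proof in [2, appendix A] has a fixed scalar penalty and establishes convergence of the residuals and objective values. It needs an additional comparison of two consecutive $z$-subproblems. We avoid this by pairing $x^{t+1}$ with $z^t$ in (10).

## 5 Bounded penalties without convergence

For $\kappa>0$, consider the linear program in two scalar variables

$$
\min_{x,\,z}\ -\kappa x\qquad\text{subject to}\qquad
\begin{pmatrix}1\\ \kappa\end{pmatrix}x=\begin{pmatrix}1\\0\end{pmatrix}z . \tag{11}
$$

Here $G_1(x)=-\kappa x$ and $G_2=0$. The unique KKT point is $x^*=z^*=0$, $p^*=(0,1)^T$. Both $A$ and $B$ have full column rank, and every subproblem has a unique minimizer.

Take $H^t=h_tI$, and suppose that $p^t=(0,\,1+\eta^t)^T$. The optimality condition for (2) is

$$
\kappa\eta^t+h_t\left((1+\kappa^2)x-z^t\right)=0,
$$

and (3) gives $z^{t+1}=x^{t+1}$. The first component of the multiplier therefore remains zero, and the method reduces to

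$$
x^{t+1}=z^{t+1}=\frac{z^t-\kappa\eta^t/h_t}{1+\kappa^2},\qquad
\eta^{t+1}=\eta^t+\gamma h_t\kappa z^{t+1}. \tag{12}
$$

**Theorem 5.1 (A cycle)** *Theorem 3.1 of [5] is false in both normalizations. For problem (11) with $\kappa=1$, there are positive scalar penalties of period three and a starting point for which none of $\{Ax^t\}$, $\{Bz^t\}$, $\{p^t\}$ and $\{G_1(x^t)+G_2(z^t)\}$ converges.*

**Proof.** Start from $(z^0,\eta^0)=(2,0)$. For the iteration as printed in [5], let $\Lambda^t$ repeat the values $28I,\,2I,\,11I$. Thus $\gamma=\frac12$ and $h_t$ repeats $56,4,22$. By (12), the pairs $(z^t,\eta^t)$ are

$$
(2,0)\to(1,28)\to(-3,22)\to(-2,0).
$$

For $\gamma=1$, let $h_t$ repeat $10,2,3$. The pairs are

$$
(2,0)\to(1,10)\to(-2,6)\to(-2,0). \tag{13}
$$

Since (12) is linear, in both cases the next three steps repeat the first three with signs reversed. The orbit has period six, and neither $z^t$ nor $\eta^t$ is constant on it. For $t\ge1$ we have $x^t=z^t$, and the objective value is $-z^t$. ∎

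Requiring the bounds on the penalties to be close together does not repair the statement.

**Theorem 5.2 (Divergence within any interval)** *Let $\gamma\in(0,1]$ and $0<\alpha<\beta$. There are $\kappa>0$, a periodic sequence $h_t\in\{\alpha,\beta\}$ and a starting point for which the iterates (2)–(4) for problem (11), with $H^t=h_tI$, are unbounded.*

**Proof.** For $h_t=h$, the matrix of the map (12) is

$$
M_h=I+\kappa J_h+O(\kappa^2),\qquad
J_h:=\begin{pmatrix}0&-1/h\\ \gamma h&0\end{pmatrix},\qquad J_h^2=-\gamma I .
$$

Take $\kappa=\pi/(2N\sqrt\gamma)$ for a positive integer $N$. As $N\to\infty$,

$$
M_h^N\to\exp\left(\frac{\pi}{2\sqrt\gamma}J_h\right)=\frac{J_h}{\sqrt\gamma},
\qquad\text{so}\qquad
M_\beta^NM_\alpha^N\to\begin{pmatrix}-\alpha/\beta&0\\0&-\beta/\alpha\end{pmatrix}.
$$

Fix $N$ so large that $M_\beta^NM_\alpha^N$ has spectral radius greater than one. Its powers are then unbounded on some real starting vector. Starting there, alternate $N$ steps with penalty $\alpha$ and $N$ steps with penalty $\beta$. ∎

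Two familiar ideas lie behind these examples. The Douglas–Rachford iteration for two lines is a damped rotation [1], and switching between stable linear systems can produce instability [11]. The examples show that the summability condition in (5) cannot be deleted. We do not claim that it is necessary for every individual penalty sequence.

## 6 Application to the block-angular problem

**Corollary 6.1 (Convergence of the primal iterates)** *Let the assumptions of Theorem 3.1 hold, and let $G_1$ and $G_2$ be closed. Then every accumulation point of $\{(x^t,z^t)\}$ solves (1). If $A$ and $B$ have full column rank, the whole sequence converges to a solution.*

**Proof.** An accumulation point satisfies the constraint by (i). Its objective value is at most $F^*$ by (ii) and lower semicontinuity. Under the rank assumption, convergence of $Ax^t$ and $Bz^t$ implies convergence of $x^t$ and $z^t$. ∎

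The block-angular problem of [5] minimizes a finite convex function subject to linear block constraints and linear coupling constraints. In each of its three splittings, $G_1$ is a finite convex function plus the indicator of a polyhedron, and $G_2$ is the indicator of a polyhedron. A minimizer of a finite convex function subject to finitely many linear constraints always has Lagrange multipliers [15, section 28]. Hence (1) has a KKT point whenever the block-angular problem is solvable.

Assume that it is solvable and that the penalties satisfy (5). The splittings (**ARP**) and (**AP**) have $A=B=I$, so their subproblems are strongly convex and solvable. Corollary 6.1 then gives the conclusions of Theorems 4.6 and 4.13 of [5]. For (**RP**), provided that its subproblems have minimizers, parts (i) and (ii) of Theorem 3.1 give the conclusions of Theorem 4.10 of [5].

Bounded penalties are insufficient in this setting too. Consider a single block with objective $-10x_2$, block constraints $x_1=x_2$, $x\ge0$, and coupling constraint $x_2\le2$. The (**AP**) splitting places the objective and block constraints in $G_1(x)$, lets $G_2(y)$ be the indicator of $\{y_2\le2\}$, and imposes $x=y$.

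Take $\gamma=1$ and $H^t=h_tI$, and suppose that $y^t=(2+\zeta^t,\,2)^T$ and $p^t=(0,\,10+\eta^t)^T$. Put

$$
\zeta^{t+1}=\tfrac12(\zeta^t-\eta^t/h_t),\qquad \eta^{t+1}=\eta^t+h_t\zeta^{t+1}.
$$

If $\zeta^{t+1}\ge-2$, the first subproblem gives $x_1^{t+1}=x_2^{t+1}=2+\zeta^{t+1}$. If also $\eta^{t+1}\ge-10$, the remaining updates give $y^{t+1}=(2+\zeta^{t+1},\,2)^T$ and $p^{t+1}=(0,\,10+\eta^{t+1})^T$. The recursion is (12) with $\kappa=\gamma=1$, and both inequalities hold along the six-step orbit generated by (13). Thus $x^t$ cycles, and Theorem 4.13 of [5] also fails as printed.

## Conclusions

Positive upper and lower bounds on the penalties do not ensure convergence of the method of Alternating Directions, even for a linear program with a unique KKT point. When the penalties also have finite total variation, a KKT point exists and the subproblems have minimizers, all four conclusions stated in [5] hold without rank assumptions. They follow from one descent inequality, applied first at a KKT point and then at a cluster point of the iteration. The corrected theorem covers the penalty rule used in the computations of [5].
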